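# How Often Does RLIF Rise and Fall? A Counting Law for Accuracy Reversals under Pattern Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning from internal feedback (RLIF) often raises a language model's accuracy and later destroys it. Chen, Li and Zou model this as selection among reasoning patterns with random success rates, and analyze the first instant and the limit of training. We determine how often accuracy rises and falls in between. For every base policy, the number of swings is an explicit functional of that policy, up to an error of the order of its square root. For $n$ patterns with Zipf frequencies and uniform success rates, accuracy travels between nearly $0$ and nearly $1$ about $\frac14\log n$ times, although gradients are exact and the reward never decreases. The uniform base policy studied before is degenerate: a run that collapses first gains only $O(1/(\sqrt n\log n))$. In that case we also show that the probability of an initial gain tends to about $0.677$, correcting the stated value $1$.

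## 1 Introduction

A language model can be trained without labels by rewarding its own confidence [2, 3]. Such training often helps at first and then degrades the model [1, 4].

Chen, Li and Zou [1] explain this with a two-stage model. The policy picks a reasoning pattern, and the pattern gives the correct answer with a fixed probability. They take independent uniform success rates and a uniform base policy. They argue that accuracy initially increases, and that half of the runs end at the worst pattern. Their experiments also show unstable pattern frequencies during training, which these two endpoint statements do not address.

We ask: **how many times does accuracy rise and fall, and what determines that number?** The answer depends on how unevenly the base model uses its patterns. Training passes almost all the probability from one pattern to a rarer and more confident one, again and again. Each of these patterns is almost always right or almost always wrong, and the reward cannot tell which.

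Our contributions are the following.

- **A counting law for every base policy.** The number of swings and the total variation of the accuracy curve both concentrate around $\chi\Lambda$. Here $\Lambda$ depends only on the base policy, and $\chi$ only on the law of the success rates (Theorem 4.2).
- **Sharp constants for power laws.** A base policy proportional to $i^{-\alpha}$ gives logarithmically many swings, with an explicit constant (Corollary 5.1).
- **A correction for the uniform base policy.** We find the true probability of an initial gain, and show that the gain preceding a collapse vanishes as $n$ grows (Theorem 4.3).

## 2 Related Works

**Learning from Internal Feedback.** Zhao et al. [2] train on self-certainty and Agarwal et al. [3] on entropy. Zhang et al. [4] document the late degradation. Besides [1], the closest result is that of Lu et al. [5], who construct an example in which accuracy rises to a unique maximum and then falls to zero. Ding [6] studies collapse caused by coupling between tasks. We know of no earlier result showing that repeated reversals are typical, or counting them.

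**Softmax Dynamics and Random Convex Hulls.** Softmax policy gradient converges on bandits but can linger near suboptimal actions [7, 8, 9]. Conservation of the sum of the logits is standard. Straightening a flow by reciprocal coordinates goes back to the interior-point trajectories of Bayer and Lagarias [10], and we claim no novelty for this step. We count hull edges by the method of Rényi and Sulanke [11]. The Gibbs weights in our formula arise for the same reason as in the Gumbel-max identity [12]. The main work is to show that hull edges account for all but a bounded part of the motion of the accuracy, uniformly over base policies.

## 3 Preliminaries

**The Pattern-Selection Model.** We use the tabular model of [1, Section 5.4], with two possible answers and no KL penalty. There are $n\ge2$ patterns. Pattern $i$ is chosen with probability $\pi_i=\mathrm{softmax}(\theta)_i$ and has a fixed success rate $p_i$. The accuracy is $\mathrm{ACC}=\sum_i\pi_ip_i$.

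Up to a term common to all patterns, the self-certainty reward of pattern $i$ is $R_i/2$, where
$$R_i=-\log\big(p_i(1-p_i)\big)\ge\log4>1.$$
As in [1], the reward is not differentiated. The gradient flow is therefore
$$\dot\theta_i=\tfrac12\pi_i(R_i-\bar R),\qquad \bar R=\sum_j\pi_jR_j. \tag{1}$$
It starts from an arbitrary deterministic base policy $\pi_{\rm ref}$ of full support. Put $b_i=1/\pi_{\rm ref}(i)$, and order the patterns so that $b_1\le\dots\le b_n$.

**Assumption 3.1.** The $p_i$ are independent, with a common Lipschitz density $\varphi$ on $[0,1]$ such that $c:=\varphi(0)+\varphi(1)>0$.

The setting of [1] is $\varphi\equiv1$ with $\pi_{\rm ref}$ uniform.

**Measuring Rises and Falls.** For $0<x<y<1$, let $N_{x,y}$ be the number of crossings of the band $(x,y)$. This is the largest $m$ for which there are times $t_0<\dots<t_m$ at which accuracy is alternately at most $x$ and at least $y$, starting on either side. Let $\mathrm{TV}$ denote total variation, taken over the whole run unless an interval is specified. We write $O_P(1)$ for quantities that are bounded in probability, uniformly in $n$ and $\pi_{\rm ref}$.

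## 4 Theoretical Characterization of the RLIF Accuracy Curve

### 4.1 The Sequence of Leading Patterns

Call the most probable pattern the *leader*, and a change of leader a *switch*.

**Proposition 4.1.** There is an increasing change of time $t\mapsto s$, from $[0,\infty)$ onto itself, such that the leader at time $s>0$ maximizes $R_i-b_i/s$.

The leaders are thus the vertices of the rising part of the upper convex hull of the points $(b_i,R_i)$, visited from left to right. This does not yet determine the accuracy, since a leader may hold very little of the probability.

### 4.2 Counting Rises and Falls

For $\mu\ge0$, define
$$W(\mu)=\sum_ie^{-\mu b_i},\qquad \nu_\mu(i)=\frac{e^{-\mu b_i}}{W(\mu)},\qquad G(\mu)=\sum_{i<j}(b_j-b_i)\,\nu_\mu(i)\nu_\mu(j),$$
and set
$$\Lambda=\int_{\{\mu\ge0:\ W(\mu)\ge1\}}G(\mu)\,d\mu,\qquad \chi=\frac{2\varphi(0)\varphi(1)}{(\varphi(0)+\varphi(1))^2}.$$
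The quantity $G$ is half the mean absolute difference between two independent draws of $b$ from $\nu_\mu$. Hence
$$G(\mu)\le\sum_ib_i\nu_\mu(i)=-(\log W)'(\mu),\qquad\text{and so}\qquad \Lambda\le\log n. \tag{2}$$

**Theorem 4.2 (Number of Accuracy Reversals).** Let Assumption 3.1 hold, and fix $0<x<y<1$ and $\delta>0$. There is a constant $C=C(\varphi,x,y,\delta)$ such that, for every $n$ and every base policy, with probability at least $1-\delta$,
$$\big|N_{x,y}-\chi\Lambda\big|+\big|\mathrm{TV}(\mathrm{ACC})-\chi\Lambda\big|\le C\sqrt{1+\chi\Lambda}.$$

The main term does not depend on the band. The curve crosses $(0.01,0.99)$ essentially as often as $(0.49,0.51)$, so almost all its motion consists of complete swings. In particular, if $\chi\Lambda\to\infty$, then the best checkpoint of a run has accuracy tending to $1$ and the worst has accuracy tending to $0$, in probability.

The two factors have simple meanings. The switches that transfer nearly all the probability number about $\Lambda$. The factor $\chi$ is the chance that two very confident patterns disagree. For $\varphi\equiv1$ we have $\chi=1/2$, and the proof identifies the main part of the count as a conditionally binomial variable. The square-root error is therefore of the right order.

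The majority-vote assumption of [1] reads $\mathrm{ACC}(0)>1/2$. For $\varphi\equiv1$ this event has probability $1/2$, so conditioning on it only replaces $\delta$ by $2\delta$.

### 4.3 The Early Gain for a Uniform Base Model

For a uniform base policy $\Lambda=0$, and we can describe the early gain more closely.

**Theorem 4.3 (Probability and Size of the Early Gain).** Let $\varphi\equiv1$, let $\pi_{\rm ref}$ be uniform, and let $n\to\infty$.

1. With $\pi$ denoting the circle constant,
$$P\Big(\tfrac{d}{dt}\mathrm{ACC}\big|_{t=0}>0\ \Big|\ \mathrm{ACC}(0)>\tfrac12\Big)\longrightarrow\frac12+\frac1\pi\arcsin\frac{2}{\sqrt{44-3\pi^2}}\approx0.677.$$
2. On the event that the limiting accuracy is below $\mathrm{ACC}(0)$,
$$\sup_t\mathrm{ACC}(t)-\mathrm{ACC}(0)=\frac{O_P(1)}{\sqrt n\,\log n}.$$

The theorem in [1, Section 5.4] states that the first limit is $1$. Its proof replaces a sample covariance by its conditional mean, which has order $n^{-1/2}$. The discarded fluctuation has the same order. The simulations in [1] also approach $1$, and we do not know how they impose the assumption. A larger majority margin would have that effect: conditioned on $\mathrm{ACC}(0)>1/2+K/\sqrt n$, our proof gives a limit that tends to $1$ as $K\to\infty$. The conclusion of [1] about the final pattern is unaffected.

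Part 2 shows that this setting produces no rise of constant size before a collapse. By Theorem 4.2, the same success rates produce many such rises once the base policy is sufficiently uneven.

## 5 Case Studies

**Corollary 5.1 (Power-Law and Nearly Flat Base Models).**

1. If $\pi_{\rm ref}(i)\propto i^{-\alpha}$ with $\alpha>0$, then
$$\Lambda=\kappa_\alpha\log n+O_\alpha(1),\qquad \kappa_\alpha=\frac{\Gamma(1/\alpha+1/2)}{\Gamma(1/2)\,\Gamma(1/\alpha+1)}.$$
Hence, under Assumption 3.1, $N_{x,y}/\log n\to\chi\kappa_\alpha$ in probability.
2. If all base probabilities are within a factor $B$ of each other, then $\Lambda\le\sqrt{(B-1)(\log n)/2}$.

For uniform success rates we obtain the following counts. The last row uses (2) and the fact that $\kappa_\alpha\to1$ as $\alpha\to\infty$.

| Base policy | Number of swings, to leading order |
|---|---|
| uniform | bounded |
| $\propto i^{-1/2}$ | $\frac3{16}\log n$ |
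| $\propto i^{-1}$ (Zipf) | $\frac14\log n$ |
| $\propto i^{-2}$ | $\frac1\pi\log n$ |
| worst case | $\frac12\log n$ |

High base accuracy does not prevent the swings. A density with mean $0.99$ still has $\chi>0$ if it is positive at both endpoints. Conversely, if $\varphi(0)=0$, the total variation is $O_P(1)$ for every base policy.

## 6 Conclusions and Limitations

In the pattern-selection model, RLIF can alternate many times between nearly perfect and nearly worthless policies without any sampling noise. The number of alternations is fixed by the shape of the base policy and by the two endpoint values of the success-rate density.

The results concern exact tabular gradients, two answers and fixed success rates, and we report no experiments. We count swings over the whole trajectory and do not estimate when they occur. Under (1), the late ones should be expected to be extremely slow. The count is unchanged by any reparametrization of time, such as normalizing the gradient. Sampled updates and larger answer sets remain open.

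## A Deferred Proofs

### A.1 Dynamics of the Tabular Policy and Proof of Proposition 4.1

Put $u_i=e^{-\theta_i}$, and shift the logits so that $u_i(0)=b_i$. Let $Z=\sum_i1/u_i$ and $s(t)=\int_0^t dt'/(2Z)$. By (1), $du_i/ds=\bar R-R_i$ and $\sum_i\dot\theta_i=0$. Therefore
$$u_i=b_i-sR_i+A(s),\qquad A(s)=\int_0^s\bar R,\qquad \prod_iu_i=\prod_ib_i. \tag{3}$$

Suppose that $s$ stayed bounded. Then the $u_i$ would be bounded above, and by the product identity also bounded away from zero. So $Z$ would be bounded, which forces $s\to\infty$, a contradiction. The leader minimizes $u_i$, so Proposition 4.1 follows from (3). ∎

From now on, time means $s$. We have $A(s)\ge s$. Also $A$ is convex, because $d\bar R/dt=\frac12\sum_i\pi_i^2(R_i-\bar R)^2\ge0$. This has three consequences.

- **(D1)** Each $u_i$ is convex. So $\theta_i$ first increases and then decreases, where either phase may be empty.
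- **(D2)** For $0<\kappa\le1$, the function $u_i-\kappa u_j$ is convex, so $\{\pi_j/\pi_i\le\kappa\}$ is an interval. Thus, on any compact interval where $\pi_j\le\pi_i$, the ratio $\pi_j/\pi_i$ first decreases and then increases. Its supremum and its variation there are at most the sum of its two endpoint values.
- **(D3)** By (D2), $\sigma_{ij}=\pi_i/(\pi_i+\pi_j)$ has variation at most $1$ on each of the intervals $\{\pi_j\le\pi_i\}$ and $\{\pi_i\le\pi_j\}$. So $\mathrm{TV}(\sigma_{ij})\le2$.

Every differentiable path of positive probability vectors satisfies
$$\pi_i'=\sum_{j\ne i}(\pi_i+\pi_j)^2\sigma_{ij}'. \tag{4}$$
Together with (D3), this gives $\mathrm{TV}(\mathrm{ACC})\le2n^2$.

At time $s>0$, write
$$\mu=1/s,\qquad \lambda=\max_j(R_j-\mu b_j),\qquad g_j=\lambda+\mu b_j-R_j\ge0.$$
The leader has $g_j=0$, and $\lambda$ increases with $s$. Define also
$$Q=\max_{m\le n}\frac1m\sum_{j\le m}R_j(1+R_j)>2.$$
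Summation by parts gives
$$\sum_jw_jR_j(1+R_j)\le Q\sum_jw_j\qquad\text{whenever }w_1\ge\dots\ge w_n\ge0. \tag{5}$$

**Lemma A.1.** Fix a time $s>0$ with leader $l$, and let $W=W(\mu)$.

(a) $A(s)/s\le\max(\lambda+1,Q)$.

(b) There is an absolute constant $W_0$ with the following property. If $W\ge W_0$, $\lambda\ge2Q$, and at most $\sqrt W$ patterns have $g_j<1$, then
$$\sum_{j:\ g_j\ge1/W}\frac{\pi_j}{\pi_l}\le\frac1W.$$

*Proof.* Put $\eta=A/s-\lambda=u_l/s>0$. By (3), $u_j/s=g_j+\eta$ and
$$\sum_j\log\frac{g_j+\eta}{\mu b_j}=0. \tag{6}$$
Suppose that $v>0$ and $d:=\mu b_j+v-R_j\ge1$. Then $d\le\mu b_j+v\le(1+R_j)d$, and so
$$\log\frac d{\mu b_j}\ge\frac{v-R_j}d\ge\frac{v-R_j(1+R_j)}{\mu b_j+v}. \tag{7}$$

(a) If $v=A/s\ge\lambda+1$, then (7) applies to every $j$. Summing it and using (5) and (6) gives $v\le Q$.

(b) Let $F=\sum_j\lambda/(\mu b_j+\lambda)$. Since $\lambda\ge1$, we have $F\ge W$. By (5),
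$$\sum_j\frac{R_j(1+R_j)}{\mu b_j+\lambda}\le\frac{QF}\lambda\le\frac F2. \tag{8}$$
Let $M$ be the number of patterns with $g_j<1$, so that $1\le M\le\sqrt F$.

By (7) with $v=\lambda$ and by (8), the terms of (6) with $g_j\ge1$ sum to at least $F/2-M$. If $g_j<1$, then $\mu b_j+\lambda<1+R_j$, and (8) gives $\mu b_j\le R_j\le F$. Each such term of (6) is therefore at least $\log(\eta/F)$. It follows that
$$\eta\le Fe^{1-F/(2M)}\le Fe^{1-\sqrt F/2}.$$

Now $\pi_j/\pi_l\le\eta/g_j$. When $g_j\ge1$, we have $1/g_j\le(1+R_j)/(\mu b_j+\lambda)$. By (8), the sum in (b) is at most
$$\eta\,(F/2+MW)\le2F^3e^{1-\sqrt F/2}.$$
For large $W_0$, this is at most $1/F\le1/W$. ∎

### A.2 Proof of Theorem 4.2

We cut the run at a deterministic time $s_0$. Step 1 bounds the motion before $s_0$. Steps 2 and 3 reduce the later motion to a count of switches, and Step 4 estimates that count.

Let $\Phi$ and $f$ be the distribution function and density of $R_i$. The event $R_i>r$ says that $p_i$ is within $(1-\sqrt{1-4e^{-r}})/2$ of $\{0,1\}$. Since $\varphi$ is Lipschitz, as $r\to\infty$,
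$$f(r)=ce^{-r}\big(1+O(e^{-r})\big),\qquad -\log\Phi(r)=ce^{-r}\big(1+O(e^{-r})\big), \tag{9}$$
$$P\big(p_i>\tfrac12\mid R_i=r\big)=\varphi(1)/c+O(e^{-r}). \tag{10}$$
Moreover, $P(R_i\ge r)\le Ce^{-r}$ for all real $r$. Doob's inequality for the reversed martingale of sample means gives $P(Q>q)\le C/q$. These constants depend only on $\varphi$.

For an integer $k\ge0$, define $\mu_k$ by $W(\mu_k)=e^k$ if $e^k<n$, and put $\mu_k=0$ otherwise. *Block $k$* is the set of times with $\mu_{k+1}<1/s\le\mu_k$. On it, $e^k\le W\le e^{k+1}$.

Fix a large integer $k_0=k_0(\varphi,x,y,\delta)$. If $n\le e^{k_0}$, the theorem follows from $\mathrm{TV}(\mathrm{ACC})\le2n^2$, from $N_{x,y}\le\mathrm{TV}(\mathrm{ACC})/(y-x)$, and from (2). Otherwise, put $s_0=1/\mu_{k_0}$.

**Step 1: the variation on $[0,s_0]$ is $O_P(1)$.** All variations in this step are over $[0,s_0]$.

Let $\mathcal N=\{j:R_j\ge b_j/s_0\}$. Then $E|\mathcal N|\le Ce^{k_0}$, and $P(\lambda(s_0)\ge r)\le Ce^{k_0-r}$. By Lemma A.1(a), $a_0:=A(s_0)/s_0$ is $O_P(1)$. If $\mathcal N$ contains every pattern, the bound $2|\mathcal N|^2$ suffices, so suppose it does not.

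For $j\notin\mathcal N$ we have $s_0<b_j/R_j$. By (3) and $A\ge s$,
$$b_j/R_j\le u_j\le(1+a_0)b_j\qquad\text{on }[0,s_0].$$
Put $Y=\sum_{j\notin\mathcal N}1/u_j$. By (D1),
$$\frac{\sum_{j\notin\mathcal N}\mathrm{TV}(1/u_j)}{\min Y}\le L:=2(1+a_0)\,\frac{\sum_{j\notin\mathcal N}R_j/b_j}{\sum_{j\notin\mathcal N}1/b_j}.$$
Given $\mathcal N$, each $R_j$ in the last fraction is conditioned to lie below a threshold. The fraction therefore has conditional mean at most $ER_1$, and $L=O_P(1)$.

Merge the patterns outside $\mathcal N$ into one class. It has logit $\log Y$ and success rate $\tilde p=\sum_{j\notin\mathcal N}p_j/(u_jY)$. Both have variation at most $L$. For the second, use
$$\tilde p'=\sum_{j\notin\mathcal N}(p_j-\tilde p)(1/u_j)'/Y.$$

For $i\in\mathcal N$, the share of $i$ against the merged class is the logistic function of $\theta_i-\log Y$. On each of the two monotone pieces of $\theta_i$, this share moves against the direction of $\theta_i$ by at most a quarter of the variation of $\log Y$ there. Its variation is thus at most $2+L$. Applying (4) to the $|\mathcal N|+1$ classes, with (D3), gives
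$$\mathrm{TV}(\mathrm{ACC})\le L+(|\mathcal N|+1)^2(2+L)=O_P(1).$$

**Step 2: after $s_0$, at most two patterns matter at a time.** For each nonempty block $k\ge k_0$, let
$$\mathcal C_k=\{j:\ R_j-\mu_{k+1}b_j\ge0.9k-1\}.$$
For each triple $i<j<h$, fix $w\in[0,1]$ with $b_j=wb_i+(1-w)b_h$. Let $\mathcal E$ be the event that $Q\le0.45k_0$ and that the following hold for all these blocks:

1. $\lambda\ge0.9k$ at the start of block $k$, and hence throughout it.
2. $|\mathcal C_k|\le e^{0.2k}$.
3. No triple $i<j<h$ in $\mathcal C_k$ has $|R_j-wR_i-(1-w)R_h|\le e^{-k}$.

By (9), condition 1 fails with probability at most $\exp(-ce^{0.1k}/2)$. Since $E|\mathcal C_k|\le Ce^{0.1k}$, condition 2 fails with probability at most $Ce^{-0.1k}$.

For condition 3, fix $R_i$ and $R_h$. Then $R_j$ must lie in an interval of length $2e^{-k}$. On the range where $j\in\mathcal C_k$, its density is at most $Ce^{-0.9k-\mu_{k+1}b_j}$. Summing over triples bounds the failure probability by $Ce^{-k}e^{0.3k}$.

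Hence $P(\mathcal E)\ge1-\delta/2$ for large $k_0$. Note that $\mathcal E$ depends only on the rewards.

On $\mathcal E$, consider a time in block $k$. Every pattern with $g_j<1$ belongs to $\mathcal C_k$, so Lemma A.1(b) applies. Also,
$$|g_j-wg_i-(1-w)g_h|=|R_j-wR_i-(1-w)R_h|.$$
With condition 3, this gives
$$\#\{j:g_j<e^{-k}\}\le2,\qquad \sum_{j:\ g_j\ge e^{-k}}\frac{\pi_j}{\pi_l}\le e^{-k}, \tag{11}$$
where $l$ is the leader.

**Step 3: from switches to swings.** Work on $\mathcal E$. Almost surely there is no tie for the lead at $s_0$. Let $\tau_1<\dots<\tau_V$ be the switches after $s_0$, and let $l_0,\dots,l_V$ be the successive leaders. These are distinct, since the differences $u_i-u_j$ are affine in $s$. Put
$$B_m=\mathbf 1\{p_{l_m}>\tfrac12\},\qquad D=\sum_{m=1}^V|B_m-B_{m-1}|.$$

If $\tau_m$ lies in block $k$, put $\epsilon_m=2e^{-0.9k}$. Both patterns tied at $\tau_m$ have $R\ge0.9k$, so their success rates are within $\epsilon_m$ of $\{0,1\}$. The sequence $\epsilon_m$ is nonincreasing. Block $k$ contains at most $|\mathcal C_k|$ switches, so
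$$\sum_m\epsilon_m\le Ce^{-0.7k_0}. \tag{12}$$

While $l$ leads, write $\rho_j=\pi_j/\pi_l$. Then
$$\mathrm{ACC}'=\sum_{j\ne l}\frac{p_j-\mathrm{ACC}}{\sum_h\rho_h}\,\rho_j', \tag{13}$$
and each coefficient has absolute value at most $1$.

Fix $1\le m\le V-1$, and write $i,l,h$ for $l_{m-1},l_m,l_{m+1}$. By (11), the ratios other than $\rho_i,\rho_l$ sum to at most $\epsilon_m$ at $\tau_m$. Those other than $\rho_h,\rho_l$ sum to at most $\epsilon_m$ at $\tau_{m+1}$.

By continuity, there is a time $\zeta_m\in(\tau_m,\tau_{m+1})$ at which $g_i=g_h$. Since $g_l=0$, the first part of (11) forces both $i$ and $h$ into the sum in its second part. Thus $\rho_i+\rho_h\le\epsilon_m$ at $\zeta_m$. By (D2), the remaining ratios other than $\rho_l$ sum to at most $2\epsilon_m$ there. Hence
$$|\mathrm{ACC}(\zeta_m)-B_m|\le4\epsilon_m. \tag{14}$$

Now apply (D2) on $[\tau_m,\zeta_m]$. Over $j\ne i,l$, the suprema of the $\rho_j$ sum to at most $4\epsilon_m$, and so do their variations. The ratio $\rho_i$ decreases from $1$ and then increases by at most $\epsilon_m$. Its coefficient in (13) is $(p_i-p_l)/(1+\rho_i)^2+O(\epsilon_m)$. The variation of the accuracy on this interval is therefore at most $\frac12|p_i-p_l|+O(\epsilon_m)$.

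The same argument applies on $[\zeta_m,\tau_{m+1}]$, with $h$ in place of $i$. Using (14) for the lower bound, we obtain, for $1\le m\le V-2$,
$$\mathrm{TV}\big(\mathrm{ACC};[\zeta_m,\zeta_{m+1}]\big)=|B_{m+1}-B_m|+O(\epsilon_m), \tag{15}$$
with an absolute implied constant.

For large $k_0$, (14) places the endpoints of this interval outside the band, on the sides given by $B_m$ and $B_{m+1}$. The band is then crossed exactly $|B_{m+1}-B_m|$ times. Indeed, an extra pair of crossings would add at least $2(y-x)$ to the variation beyond the net change, contradicting (15).

The rest of $[s_0,\infty)$ is covered by the leading intervals of at most four patterns. On each of them, (11), (13) and (D2) bound the variation by $4$. Crossing counts add over adjacent intervals, with an error of at most one per cut, and with no error at a cut outside the band. By Step 1 and (12), on $\mathcal E$,
$$N_{x,y}=D+O_P(1),\qquad \mathrm{TV}(\mathrm{ACC})=D+O_P(1). \tag{16}$$

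**Step 4: the number of switches.** A switch at time $1/\mu$ corresponds to a line $R=\lambda+\mu b$ through two of the points $(b_i,R_i)$, with all other points below it. Let $V'$ count these lines subject to
$$0<\mu<\mu_{k_0},\qquad \lambda\ge\tfrac34\log W(\mu).$$
On $\mathcal E$ we have $V'=V$. Put $\Lambda_0=\int_0^{\mu_{k_0}}G$. By (2),
$$0\le\Lambda-\Lambda_0\le k_0,\qquad \int_0^{\mu_{k_0}}GW^{-1/2}\,d\mu\le2. \tag{17}$$
We shall prove that
$$E(V'-\Lambda_0)^2\le C(1+\Lambda_0). \tag{18}$$

*First moment.* The map $(\lambda,\mu)\mapsto(R_i,R_j)$ has Jacobian $b_j-b_i$, and patterns with equal $b$ almost surely never tie. Therefore
$$EV'=\iint\sum_{i<j}(b_j-b_i)\,f(\lambda+\mu b_i)\,f(\lambda+\mu b_j)\prod_{h\ne i,j}\Phi(\lambda+\mu b_h)\,d\lambda\,d\mu.$$
Substitute $\xi=cWe^{-\lambda}\in(0,cW^{1/4}]$, so that $ce^{-\lambda-\mu b_h}=\xi\nu_\mu(h)$.

The relative errors in (9) are $O(W^{-3/4})$, and so is the relative cost of inserting the two missing factors $\Phi$. The product thus equals $e^{-\xi}(1+O(W^{-1/2}))$. The whole integrand becomes
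$$G(\mu)\,\xi e^{-\xi}\big(1+O(W^{-1/2})\big)\,d\xi\,d\mu.$$
The integral of $\xi e^{-\xi}$ over the range of $\xi$ is $1-O(W^{-1/2})$. By (17), $EV'=\Lambda_0+O(1)$.

*Second moment.* Each pattern takes part in at most two switches. So at most $3V'$ ordered pairs of switches share a pattern, including the equal pairs.

For disjoint pairs, make the same substitution for both lines. Discard the requirement that the two points on either line lie below the other line. Every remaining point must still lie below both. With the same error estimates, the expected number of disjoint pairs is at most
$$\iint G(\mu)G(\mu')\,J(\mu,\mu')\,\Big(1+CW(\mu)^{-1/2}+CW(\mu')^{-1/2}\Big)\,d\mu\,d\mu', \tag{19}$$
where
$$J=\int_0^\infty\!\!\int_0^\infty\xi\xi'e^{-U}\,d\xi\,d\xi',\qquad U=\sum_h\max\big(\xi\nu_\mu(h),\,\xi'\nu_{\mu'}(h)\big).$$

Let $\omega(\mu,\mu')=\sum_h\min(\nu_\mu(h),\nu_{\mu'}(h))\le1$. Then $U\ge(\xi+\xi')/2$ and $0\le\xi+\xi'-U\le(\xi+\xi')\omega$. Hence
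$$e^{-U}\le e^{-\xi-\xi'}+\omega\,(\xi+\xi')\,e^{-(\xi+\xi')/2},$$
and so $J\le1+C\omega$.

*Decay of the overlap.* We claim that, for $\mu'<\mu$,
$$\omega(\mu,\mu')\le\exp\Big(1-\frac12\int_{\mu'}^{\mu}G\Big). \tag{20}$$
Choose $b_*$ so that the convex function $H(v)=\sum_he^{-v(b_h-b_*)}$ takes the same value at $\mu'$ and $\mu$. Write its minimum on $[\mu',\mu]$ as $H(v_0)=e^{-z}H(\mu)$. Each summand of $H$ is monotone in $v$, so
$$\min\big(\nu_\mu(h),\nu_{\mu'}(h)\big)\le e^{-v_0(b_h-b_*)}/H(\mu).$$
Summing over $h$ gives $\omega\le e^{-z}$.

Split $H=H_++H_-$ according to whether $b_h>b_*$. Both parts are monotone and at most $H(\mu)$ on $[\mu',\mu]$. By the triangle inequality,
$$G(v)\le\sum_h\nu_v(h)\,|b_h-b_*|=\frac{|H_+'(v)|+|H_-'(v)|}{H(v)}.$$
Since $H\ge\max(H_\pm,H(v_0))$,
$$\int_{\mu'}^{\mu}\frac{|H_\pm'|}{H}\le\int_0^{H(\mu)}\frac{dw}{\max(w,H(v_0))}=1+z.$$
Thus $\int_{\mu'}^\mu G\le2(1+z)$, which proves (20).

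By (20), $\int G(\mu')\,\omega(\mu,\mu')\,d\mu'\le4e$ for every $\mu$. Then (17) and (19) give $E[(V')^2]\le\Lambda_0^2+C(1+\Lambda_0)$. Together with the first moment, this proves (18).

**Step 5: conclusion.** Condition on a reward vector in $\mathcal E$. The leaders are then fixed, and the $B_m$ are independent. By (10), $|B_m-B_{m-1}|$ has mean $\chi+O(\epsilon_m)$. These indicators are independent unless their indices are equal or adjacent. By (12),
$$E[D\mid R]=\chi V+O(1),\qquad \mathrm{Var}(D\mid R)\le3E[D\mid R].$$

Apply Chebyshev's inequality here and in (18), and use (17) and $\chi\le1$. Outside a further event of probability $\delta/4$, we get $|D-\chi\Lambda|\le C\sqrt{1+\chi\Lambda}$. Outside another event of probability $\delta/4$, the errors in (16) are bounded by a constant. ∎

### A.3 Proof of Theorem 4.3

Put $X_i=2p_i-1$ and $S_i=R_i-2$. Write $\bar X$ and $\bar S$ for their sample means.

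**Part 1.** At a uniform policy, (1) gives
$$\frac d{dt}\mathrm{ACC}\Big|_{t=0}=\frac1{4n^2}\Big(\sum_iX_iS_i-n\bar X\bar S\Big).$$

Under the $\mathrm{Beta}(a,a)$ law, $R$ has mean $2\psi(2a)-2\psi(a)$ and variance $2\psi'(a)-4\psi'(2a)$, where $\psi$ is the digamma function. For $a=1$ these are $2$ and $4-\pi^2/3$. For $a=2$ they are $5/3$ and $31/9-\pi^2/3$.

Thus $ES=0$, and $EX=E[XS]=0$ by symmetry. We have $X^2=1-\frac23\cdot6p(1-p)$, and $6p(1-p)$ is the $\mathrm{Beta}(2,2)$ density. Hence $EX^2=1/3$, $E[X^2S]=2/9$, and
$$E[X^2S^2]=4-\frac{\pi^2}3-\frac23\Big(\frac{32}9-\frac{\pi^2}3\Big)=\frac{44-3\pi^2}{27}.$$

The term $\sqrt n\,\bar X\bar S$ tends to zero in probability. By the central limit theorem, $n^{-1/2}(\sum_iX_i,\sum_iX_iS_i)$ converges to a centered Gaussian pair with correlation $\varrho=2/\sqrt{44-3\pi^2}$. Both coordinates of this pair are positive with probability $\frac14+\frac1{2\pi}\arcsin\varrho$. Dividing by $P(\bar X>0)=1/2$ proves Part 1.

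**Part 2.** Let $R_*$ be the largest reward, and let $\Delta$ be its distance from the second largest. By (9) and the Poisson limit for the upper extremes, $R_*/\log n\to1$ in probability and $\Delta$ converges in law to a standard exponential variable. In particular, $1/\Delta=O_P(1)$.

By (3), $u_j\to\infty$ for every pattern except the top one, so the policy converges to the top pattern. Also by (3), $\pi_i\propto1/(z-R_i)$ for some $z=z(s)>R_*$. Therefore
$$2\big(\mathrm{ACC}-\mathrm{ACC}(0)\big)=\frac{\sum_i(X_i-\bar X)\,R_i/(z-R_i)}{\sum_iz/(z-R_i)}.$$
The denominator is at least $n$. On the event in the statement, the top pattern contributes negatively to the numerator.

Let $\sum'$ omit the top pattern. Expanding in powers of $R_i/z$ gives
$$2n\sup_t\big(\mathrm{ACC}(t)-\mathrm{ACC}(0)\big)\le\sum_{m\ge1}\Big|{\sum_i}'X_i(R_i/R_*)^m\Big|+|\bar X|\,{\sum_i}'\frac{R_i}{R_*-R_i}.$$

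Given the rewards, the signs of the $X_i$ are independent and fair. The first term on the right therefore has conditional mean at most
$$\sum_{m\ge1}\Big({\sum_i}'(R_i/R_*)^{2m}\Big)^{1/2}\le\frac{(\sum_iR_i^2)^{1/2}}{R_*}+\frac{(\sum_iR_i^4)^{1/2}}{R_*\Delta}.$$
Here we used $R_i/R_*\le1-\Delta/R_*$ to sum over $m\ge2$. The second term is at most
$$\frac{|\bar X|}{R_*}\sum_i\Big(R_i+\frac{R_i^2}{\Delta}\Big).$$
Both bounds are $O_P(1)\sqrt n/\log n$. The conditional Markov inequality completes the proof. ∎

### A.4 Proof of Corollary 5.1

**Part 1.** Multiplying all the $b_i$ by a constant leaves $\Lambda$ unchanged, so take $b_i=i^\alpha$. Write $\mu=m^{-\alpha}$.

For $1\le m\le n$, the quantities $W/m$ and $2\mu GW^2/m^2$ are Riemann sums of mesh $1/m$, truncated at $n/m$, for
$$\int_0^\infty e^{-v^\alpha}dv\qquad\text{and}\qquad\int_0^\infty\!\!\int_0^\infty|v^\alpha-w^\alpha|\,e^{-v^\alpha-w^\alpha}\,dv\,dw.$$
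The first integrand is monotone. The second has variation in $v$ at most $C(1+w^\alpha)e^{-w^\alpha}$, and symmetrically in $w$. So the discretization errors are $O_\alpha(1/m)$. The truncation errors are $O_\alpha(m/n)$.

Since $W/m\ge1/(2e)$, it follows that
$$\mu G(\mu)=\tfrac12E|T-T'|+O_\alpha(1/m+m/n),$$
where $T$ and $T'$ are independent $\mathrm{Gamma}(1/\alpha)$ variables. The classical formula for the mean difference of the gamma law gives
$$\tfrac12E|T-T'|=\frac{\Gamma(1/\alpha+1/2)}{\Gamma(1/2)\,\Gamma(1/\alpha)}=\frac{\kappa_\alpha}\alpha.$$
Integrating against $|d\mu|/\mu=\alpha\,dm/m$ over $1\le m\le n$ yields $\kappa_\alpha\log n+O_\alpha(1)$.

At $m=1$ we have $|\log W|=O_\alpha(1)$, and at $m=n$ we have $W\ge n/e$. By (2), changing the range of integration to $\{W\ge1\}$ costs $O_\alpha(1)$. The statement about $N_{x,y}$ now follows from Theorem 4.2.

**Part 2.** The condition $W\ge1$ forces $\mu\le(\log n)/b_1$. We have $G^2\le\frac12\mathrm{Var}_{\nu_\mu}(b)$. This variance equals $-\frac d{d\mu}E_{\nu_\mu}b$, so its integral is at most $b_n-b_1\le(B-1)b_1$. The Cauchy–Schwarz inequality gives the bound. ∎
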